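# Tight Bounds on the Time to Reach a Level Curve in Two Dimensions With or Without the Field Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast $N$ communicating agents of unit speed, released from one point, can first touch a closed level curve of an unknown static planar field using noise-free measurements. Let $D$ be the distance to the curve, $K\ge2$ the ratio of the upper and lower bounds on the field gradient, and $\Lambda/D$ a bound on the curvature of the curve, with $4\le\Lambda\le\infty$. For fixed $\delta\in(0,1)$ and $N\le(1-\delta)\pi\Lambda$, the optimal worst-case ratio of the reaching time to $D$ is $1+\Theta(\min\{K,N\}^{1/3}/N)$. For $N\ge\pi(\Lambda+1)$ it is $1+\Theta(\Lambda/N^2)$. The upper bounds use field values, odometry and memory. The lower bounds hold even for randomized agents that measure every derivative of the field. In contrast, a law that never lets the level error increase has a worst-case ratio of order at least $K$, even when the curve is a circle.

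## I. Introduction

A team of mobile sensors has to find an environmental boundary before it can monitor it. The designer can try to shorten this first phase by adding agents, by supplying gradient information, or by changing the control law. It is useful to know how much each of these can achieve.

Level curves have been tracked by formations that estimate the gradient [1], by single vehicles that measure only the field value [2], [3], and by swarms that do not estimate the gradient explicitly [4]. Chatterjee and Wu [5] give a gradient-free law for two agents, assuming upper and lower bounds on the gradient and bounded curvature. They ask that the curve be reached as early as possible, describe a trade-off between this goal and the number of agents, and leave the case of $N$ agents for future work. These papers analyze particular laws. To our knowledge, the best reaching time over all laws has not been determined. The natural benchmark is steepest descent. A standard path length argument (see [6]) shows that it takes time at most $KD$, where $D$ is the distance to the curve and $K$ is the ratio of the gradient bounds.

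The closest results come from search theory. Cabello and Giannopoulos [7] let one searcher measure its distance to a point target up to a factor $K$. In the plane they prove that the optimal ratio of search time to distance lies between $\Omega(K)$ and $O(K^3)$. For a straight line and no measurements, the optimal ratio for $N\ge4$ agents is $1/\cos(\pi/N)$ [8], [9]. Georgiou, Jones and Madej [10] use $N$ logarithmic spirals to cross an unknown ray that points directly away from the start. Their upper bound is $1+O(N^{-2/3})$. A level curve, however, can wind between such spirals or lie entirely between them.

In this paper, we solve the reaching problem up to constant factors in the excess time, outside a narrow range of $N$. We consider static fields, exact measurements, and the first contact of any agent with the curve. If the curve is simple and closed, with curvature at most $\Lambda/D$, then for $K\ge2$ and $\Lambda\ge4$ the optimal ratio $R$ satisfies

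$$
R-1\asymp
\begin{cases}
\min\{K,N\}^{1/3}/N, & N\le(1-\delta)\pi\Lambda,\\[2pt]
\Lambda/N^2, & N\ge\pi(\Lambda+1).
\end{cases}
$$

The constants in the first line depend only on $\delta$, and those in the second are absolute.

Two consequences bear on the trade-off described in [5]. First, one agent without the gradient is within an absolute constant of any team that has it. Second, when $K$ and $\Lambda$ are large, the excess time drops abruptly as $N$ passes $\pi\Lambda$. We also show that any law for which the squared level error is nonincreasing, the property sought in the analysis of [5], loses a factor of order $K$. Unlike the law of [5], our laws use memory and odometry.

Several ingredients are borrowed. Locating a minimum from the best value on a separating set goes back to [11], and was developed for gradient flows in [12], [13]. Doubling and logarithmic spirals are standard in search theory [10], and the averaging in our lower bounds is Yao's principle [14]. The new elements are a mesh of crossing spirals that is started and stopped by the measurements, and the fields that show its excess time to be optimal in order.

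Section II sets up the problem and Section III describes the control laws. Section IV proves the matching bounds. Section V treats laws that restrict the growth of the level error, and Section VI concludes.

## II. Problem Formulation

Let $z:\mathbb R^2\to\mathbb R$ be a smooth field and $z_d$ the desired level. Write $\Gamma=\{z=z_d\}$. The agents start at a point $\mathbf r_0\notin\Gamma$, at an unknown distance $D$ from $\Gamma$. We fix $\varrho_1,\varrho_2>0$ with $K=\varrho_2/\varrho_1\ge2$, and $\Lambda\in[4,\infty]$. A field is *admissible* if it satisfies the following.

**Assumption II.1.**

1. $\Gamma$ is a simple closed curve.
2. $\|\nabla z\|\le\varrho_2$ everywhere, and $\|\nabla z\|\ge\varrho_1$ wherever $z$ lies in the closed interval between $z_d$ and $z(\mathbf r_0)$.
3. The curvature of $\Gamma$ satisfies $|\kappa|\le\Lambda/D$.

These are quantitative versions of the assumptions in [5]. The lower gradient bound cannot hold everywhere, because a closed level curve encloses a critical point. The choice $\Lambda=\infty$ removes the third condition.

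We normalize the field as $f=\pm(z-z_d)/\varrho_1$, with the sign chosen so that $H=f(\mathbf r_0)>0$. The set $S=\{f\le0\}$ is connected, since each of its points is joined to $\Gamma$ by a segment in $S$.

If $0<f(\mathbf p)\le H$, the *descent path* from $\mathbf p$ is the solution of $\dot{\mathbf x}=-\nabla f/\|\nabla f\|$, stopped on $\Gamma$. Along it $f$ decreases at rate at least one. Since $f$ is also $K$-Lipschitz,

$$
f(\mathbf p)/K\le\operatorname{dist}(\mathbf p,S)\le f(\mathbf p).\tag{1}
$$

In particular, $H/K\le D\le H$.

The agents obey $\dot{\mathbf r}_i=\mathbf v_i$ with $\|\mathbf v_i\|\le1$, for $i=1,\dots,N$. They know $N,z_d,\varrho_1,\varrho_2,\Lambda$ and their positions relative to $\mathbf r_0$ in a common frame. They remember and instantly share their measurements. We distinguish two classes of laws.

- A *gradient-free* law is deterministic and uses only the values of the field along the paths traveled so far.
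- A *local* law is any law with the following property. If two admissible fields agree on a neighborhood of the set visited up to time $t$ in the first field, then the motion up to time $t$ is the same in both.

Local laws may thus use derivatives of every order. A randomized local law is a random choice of a local law, made independently of the field.

**Problem 1:** Let $T$ be the first time at which some agent is on $\Gamma$. Determine

$$
R=\inf_{\text{laws}}\ \sup_{\text{admissible fields}}\ \frac{\mathbb E[T]}{D}.
$$

We prove upper bounds with gradient-free laws and lower bounds against randomized local laws, so the results hold for either class. Always $T\ge D$. If the whole team is needed on the curve, it can gather at the contact point by time $3T$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## III. Control Law Design

Place the origin at $\mathbf r_0$ and use polar coordinates $(\rho,\theta)$. Each law halts as soon as an agent reads $f=0$.

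*The grid law* uses one agent. It is built from a routine $\mathrm{Locate}(\mathbf x,\ell)$, which starts at a point $\mathbf x$ with $f(\mathbf x)\le H$.

1. If $f(\mathbf x)>K\ell$, report failure.
2. Divide the square with center $\mathbf x$ and side $2\ell$ into $6\times6$ equal cells, and walk along all the grid lines.
3. Move to a point $\mathbf p$ of the grid where $f$ is least, and repeat with $(\mathbf p,\ell/2)$.

The agent calls $\mathrm{Locate}(\mathbf r_0,2^jH/K)$ for $j=0,1,\dots$, and returns straight to $\mathbf r_0$ after each failure.

*The mesh law* is for $N\ge6$. It uses $M=\lfloor N/2\rfloor$ pairs of agents and the parameters

$$
\mu=\min\{K,N\}^{1/3},\qquad \alpha=\pi/M,\qquad \sigma=\mu\alpha .
$$

We use the notation $\mu$ for every $N\ge1$. The law has three phases.

In the first phase, pair $k$ moves at unit speed along the ray $\theta=2k\alpha$. Let $m(t)$ be the least of the readings at time $t$. The phase ends at the first time $t_0$ with $m(t_0)\le K\alpha t_0$.

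In the second phase, the two members of pair $k$ move outward at unit speed along the spirals

$$
\theta=2k\alpha\pm\mu^{-1}\ln(\rho/t_0).
$$

Put $\rho_j=t_0e^{j\sigma}$, and call the motion from radius $\rho_j$ to radius $\rho_{j+1}$ *step $j$*. Each agent turns through the angle $\alpha$ about the origin in one step. The arcs of step $j$ therefore join into a closed zigzag curve $W_j$. Let $P_j$ be the set of all points visited by the end of step $j$. The phase ends after the first step $j$ for which no minimizer of $f$ on $P_j$ lies on $W_j$.

In the third phase, we select a minimizer $\mathbf p$ of $f$ on $P_j$ and an agent that visited it. If $j\ge1$, we take $\mathbf p\in W_{j-1}$, which is possible because the second phase did not end earlier. Let $\mathbf y$ be the current position of this agent, and let $\ell=8\sigma\rho_{j+1}$. If $\|\mathbf p-\mathbf y\|\le\ell$, the agent returns to $\mathbf p$. Otherwise it moves to the circle of radius $\ell$ about $\mathbf y$ and follows it until its reading is at most $H$. From the point $\mathbf x$ so reached, it calls $\mathrm{Locate}(\mathbf x,2\ell)$.

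Sideways motion delays the outward progress of the agents. The first phase postpones this cost until the readings show that the curve may be near.

*The radial law* sends the $N$ agents at unit speed along $N$ equally spaced rays.

## IV. Convergence and Optimality Analysis

We begin with the upper bounds. They rest on the fact that the smallest reading is taken next to the region that contains the curve.

**Lemma IV.1.** *Let $P$ be compact, and let $\mathbf p$ minimize $f$ on $P$, with $0<f(\mathbf p)\le H$. Then $S$ lies in a single component $U$ of $\mathbb R^2\setminus P$, and $\mathbf p\in\overline U$.*

*Proof:* Take the union of $S$ and the descent path from $\mathbf p$, with $\mathbf p$ itself removed. This set is connected and has $\mathbf p$ in its closure. It avoids $P$, because $f<f(\mathbf p)$ on it. $\square$

**Lemma IV.2.** *Within time $116\ell$, the routine $\mathrm{Locate}(\mathbf x,\ell)$ reaches $\Gamma$ or reports failure. It does not fail if $\operatorname{dist}(\mathbf x,S)\le\ell$. The grid law satisfies $T\le470D$.*

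*Proof:* The grid is connected, contains $\mathbf x$, and has length $28\ell$. Walking each edge twice and then moving to $\mathbf p$ takes time at most $58\ell$. All rounds together thus take time at most $116\ell$. If there are infinitely many rounds, the centers converge and their values tend to zero, so the agent is on $\Gamma$ at the limiting time.

Suppose that $\operatorname{dist}(\mathbf x,S)\le\ell$. By (1), the routine does not fail in this round. If the agent does not touch $\Gamma$, then $S$ meets the square and avoids the grid. By Lemma IV.1, $S$ lies in a cell whose closure contains $\mathbf p$. Hence $\operatorname{dist}(\mathbf p,S)\le\sqrt2\,\ell/3<\ell/2$, and induction shows that the routine never fails.

The first call with $\ell\ge D$ has $\ell\le2D$, and the earlier values of $\ell$ sum to at most $2D$. A failed call ends within $3\ell$ of its start. Therefore $T\le119\cdot2D+116\cdot2D=470D$. $\square$

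**Lemma IV.3.** *For $N\ge6$, the mesh law satisfies $T\le(1+C\mu/N)D$.*

*Proof:* We have $2\pi/N\le\alpha\le3\pi/N$, so $\alpha\le\sigma\le3\pi\mu/N<3$. It suffices to prove $T\le(1+C\sigma)D$. At each stage below we may assume that no agent has yet touched $\Gamma$.

*First phase.* A nearest point of $\Gamma$ is within $\alpha D$ of the point at radius $D$ on one of the rays. The value of $f$ there is at most $K\alpha D$, so $0<t_0\le D$.

We also have $D\le t_0+m(t_0)$. This follows from (1) if $m(t_0)\le H$, and from $D\le H$ otherwise. Thus $D-t_0\le K\alpha D$. Since also $D-t_0\le D\le N\alpha D$, we obtain

$$
D-t_0\le\mu^3\alpha D=\mu^2\sigma D.\tag{2}
$$

*Second phase.* Use the coordinates $a=\sigma^{-1}\ln(\rho/t_0)$ and $b=\theta/\alpha$, the latter modulo $2M$. The curve $W_j$ lies in $j\le a\le j+1$ and is the boundary of the unbounded component of $\mathbb R^2\setminus P_j$. The bounded components are the cells

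$$
U_{i,k}=\{\,|\max(a,0)-i|+|b-k|<1\,\},\qquad 0\le i\le j,\quad i+k\text{ odd}.
$$

Let $J\ge0$ be the least integer with $\rho_J\ge D$, and suppose that step $J+2$ is completed. The set $S$ contains a point with $a\le J$, so it lies in a cell with $i\le J$. By Lemma IV.1, no minimizer on $P_{J+2}$ has $a>J+1$, and so none lies on $W_{J+2}$.

The phase therefore ends at a radius $\rho_{j+1}\le\rho_{J+3}\le De^{4\sigma}$. By (2), the time at that moment is

$$
t_0+(\rho_{j+1}-t_0)\sqrt{1+\mu^{-2}}
\le De^{4\sigma}+\frac{De^{4\sigma}-t_0}{2\mu^2}
\le(1+C\sigma)D.
$$

*Third phase.* Since $\mathbf p\notin W_j$, Lemma IV.1 places $S$ in a bounded cell whose closure contains $\mathbf p$. The point $\mathbf p$ is not the origin, because $\nabla f(\mathbf r_0)\ne0$ and so $f$ initially decreases along one of the $M\ge3$ rays.

Let $\mathbf s\in S$. We claim that $j-3\le a(\mathbf s)\le j+1$. The upper bound holds in every bounded cell. For $j\le3$, the lower bound follows from $\|\mathbf s\|\ge D\ge t_0$. For $j>3$, we have $a(\mathbf p)\ge j-1>1$, so the cell has $i\ge1$ and $a(\mathbf s)\ge a(\mathbf p)-2\ge j-3$.

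Moreover, $|b(\mathbf s)-b(\mathbf p)|\le2$. The selected agent has made at most two steps since it visited $\mathbf p$, so $|b(\mathbf y)-b(\mathbf p)|\le2$. It follows that

$$
\|\mathbf s-\mathbf y\|\le\rho_{j+1}(4\sigma+4\alpha)\le\ell .
$$

Thus $S$ lies in the disc of radius $\ell$ about $\mathbf y$. If $\mathbf p$ is outside this disc, its descent path crosses the boundary circle at a point with $f\le H$. In either case the agent finds $\mathbf x$ within time $(1+2\pi)\ell$, and $\operatorname{dist}(\mathbf x,S)\le2\ell$. By Lemma IV.2, the third phase reaches $\Gamma$ within time $240\ell\le C\sigma D$. $\square$

**Lemma IV.4.** *If $N\ge\pi(\Lambda+1)$, the radial law satisfies $T\le(1+25\Lambda/N^2)D$.*

*Proof:* Scale so that $D=1$, and put $\beta=\pi/N$. After a rotation and possibly a reflection, $(1,0)$ is a nearest point of $\Gamma$ and some ray has its angle in $[0,\beta]$.

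Parametrize $\Gamma$ by arc length $s$ as $(x(s),y(s))$, starting from $(1,0)$ with tangent $(0,1)$. The tangent turns by at most $\Lambda s$. For $\Lambda s\le\pi/2$, this gives

$$
|x-1|\le\frac{1-\cos\Lambda s}{\Lambda},\qquad y\ge\frac{\sin\Lambda s}{\Lambda}.
$$

The arc therefore stays in the first quadrant, and

$$
\Lambda(y\cos\beta-x\sin\beta)\ge\sin(\Lambda s+\beta)-(\Lambda+1)\sin\beta .
$$

Since $(\Lambda+1)\sin\beta\le1$, the right side vanishes at

$$
s_1=\frac{\arcsin((\Lambda+1)\sin\beta)-\beta}{\Lambda}\le\frac\pi2\cdot\frac{\Lambda+1}{\Lambda}\,\beta\le2\beta .
$$

Hence the arc meets the ray at some $s\le s_1$. The distance of that point from the origin is at most $\sqrt{1+s^2}+\Lambda s^2/2\le1+25\Lambda/N^2$. $\square$

We turn to the lower bounds. They use a conical field with a perturbation that the agents are likely to miss. Let $0<\epsilon\le h\le1/4$. For the rest of this section, we move the origin so that $\|\mathbf r_0\|=\epsilon/4$, and we use the clock $\tau=t+\epsilon/4$. Every agent then satisfies $\rho\le\tau$. Define

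$$
f_*=1+2h-g(\rho),
$$

where $g$ is smooth, is constant near $0$, satisfies $0\le g'\le1$, and equals $\rho$ for $\rho\ge\epsilon/8$. This field is admissible. For a given local law, we call the motion in the field $f_*$ the *reference run*.

**Lemma IV.5.** *Let $s\in[1,1+h]$, and let $f$ be an admissible field that vanishes at a point of radius $s$. Suppose that $f=f_*$ on a neighborhood of the set visited in the reference run up to $\tau=s+\epsilon$. Then $T/D\ge1+\epsilon/4$ in the field $f$.*

*Proof:* The two runs coincide up to $\tau=s+\epsilon$. Before that moment the agents have $\rho<1+2h$, so their readings are positive. Thus $T\ge s+3\epsilon/4$, whereas $D\le s+\epsilon/4\le2$. $\square$

Each field below has the form $f_*-Q$, where $Q\ge0$ is smooth, is nondecreasing in $\rho$, and vanishes for $\rho\le1/2$. Such a field exceeds $H$ for $\rho<\epsilon/4$, and its radial derivative is at most $-1$ elsewhere. It therefore satisfies the lower gradient bound, and its zero set is a smooth closed polar graph $\rho=\rho(\theta)$.

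Only the upper gradient bound and the curvature need to be checked. For a polar graph with $\rho\ge1$,

$$
|\kappa|=\frac{|\rho^2+2\rho'^2-\rho\rho''|}{(\rho^2+\rho'^2)^{3/2}}\le2+\frac{\rho\,|\rho''|}{(1+\rho'^2)^{3/2}}.\tag{3}
$$

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$, with $|\chi'|\le2$. Differences of angles are taken in $[-\pi,\pi]$. The first perturbation puts a shallow dent in the circle $\{f_*=0\}$.

**Lemma IV.6.** *For all $N$, we have $R\ge1+c\min\{1/N,\Lambda/N^2\}$.*

*Proof:* Put $w=1/(6N)$ and $h=\epsilon=c_0\min\{w,\Lambda w^2\}$, where $c_0\le1/9$ is a small absolute constant. For an angle $u$, let

$$
f_u=f_*-2h\,\chi\Big(\frac{|\theta-u|}{w}\Big)\chi\Big(\frac{1-\rho}{w}\Big).
$$

The gradient of the perturbation has a radial component at most $4h/w$ and a tangential component at most $8h/w$. Hence $\|\nabla f_u\|\le1+9h/w\le2\le K$.

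The zero set is $\rho=1+2h-2h\chi(|\theta-u|/w)$. It contains a point of radius $1$, so $D\le3/2$. By (3), $|\kappa|D\le3+Ch/w^2$. This is at most $\Lambda$ when $c_0$ is small, because $\Lambda\ge4$. Thus $f_u$ is admissible.

The perturbation is supported in $E=\{\rho\ge1-w,\ |\theta-u|\le w\}$. In the reference run, consider an agent that reaches radius $1-w$ by $\tau=1+h$. Up to that moment it can be in $E$ only during $[1-w,1+h]$, an interval of length at most $2w$. Throughout this interval its radius is at least $1-3w\ge1/2$, so its angle ranges over an arc of length at most $4w$.

For uniformly random $u$, this agent meets $E$ by $\tau=1+h$ with probability at most $6w/(2\pi)<w$. With probability at least $5/6$ no agent does so, and Lemma IV.5 applies with $s=1$. Since $T\ge D$ in every case, the mean of $T/D$ is at least $1+5\epsilon/24$. For a randomized law, we average over its random choice as well, and then fix a value of $u$ for which the bound holds. $\square$

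The second perturbation is a long, narrow inlet with a random direction and a random depth. The unknown depth forces the agents to spread their sideways motion over a long time.

**Lemma IV.7.** *Let $0<\delta<1$, $N\le(1-\delta)\pi\Lambda$ and $\mu^3\ge1300/\delta$. Then $R\ge1+\delta^2\mu/(1000N)$.*

*Proof:* Put

$$
h=\frac{\delta\mu^3}{50N},\qquad \epsilon=\frac{\delta\mu}{50N},\qquad r=\Big(1-\frac\delta2\Big)\frac\pi N,\qquad w=\Big(1-\frac\delta4\Big)\frac\pi N .
$$

The hypotheses and $\mu^3\le N$ give $\mu>10$, $h\le\delta/50$, $\epsilon<h/8$ and $r\le h/8$.

*The profile.* For $s\in[1,1+h]$ we construct a smooth even function $Y(\theta)$. Its graph starts horizontally at $Y(0)=1+2h-s\in[h,2h]$. It bends downward to the slope $-2h/(w-r)$, continues along a straight segment, and bends back to join the axis $Y=0$.

A circular bend of radius $r$ through an angle less than $\pi/2$ has width and height strictly less than $r$. We lengthen it slightly and taper its curvature to zero near its ends. This gives smooth bends with curvature at most $1/r$, and with width and height at most $r$.

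Since $2r<h$, the segment can be chosen to supply the rest of the drop. Its width is then at most $w-r$. Thus $Y$ is supported in $[-2w,2w]\subset(-\pi,\pi)$, and

$$
|Y'|\le\frac{2h}{w-r}\le\frac{\mu^3}{18},\qquad
\frac{|Y''|}{(1+Y'^2)^{3/2}}\le\frac1r,\qquad
Y\le\frac h8\ \text{ for }|\theta|\ge w.\tag{4}
$$

*The field.* For an angle $u$, write $Y$ for $Y(\theta-u)$ and define $f_{u,s}=f_*-Y\chi_1(1-\chi_2\chi_3)$, where

$$
\chi_1=\chi\Big(\frac{s-\rho}{\epsilon}\Big),\qquad
\chi_2=\chi\Big(\frac{2Y}{h}\Big),\qquad
\chi_3=\chi\Big(\frac{2(\rho-1-h)}{h}\Big).
$$

The factor $1-\chi_2\chi_3$ conceals the wide mouth of the inlet from agents near its tip. The perturbation is nonnegative and nondecreasing in $\rho$.

On the curve $\rho=1+2h-Y$ we have $\rho\ge s$, so $\chi_1=1$. On the same curve either $Y\ge h/2$ or $\rho\ge1+3h/2$, so $\chi_2\chi_3=0$. This curve is therefore $\Gamma$. It contains a point of radius $s$, and so $D\le1+2h$. By (3) and (4),

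$$
|\kappa|D\le(1+2h)\Big(2+\frac{1+2h}{r}\Big)\le\frac{(1+2h)^3}{r}\le\Big(1+\frac\delta2\Big)\frac{1-\delta}{1-\delta/2}\,\Lambda\le\Lambda .
$$

The radial derivative of the perturbation is at most $2h(2/\epsilon+4/h)=4\mu^2+8$. Its derivative in $\theta$ is at most $3|Y'|$ in absolute value, because $\chi_2$ varies only where $Y\le h/2$. Since $\rho\ge1/2$ on its support,

$$
\|\nabla f_{u,s}\|\le9+4\mu^2+\mu^3/3\le\mu^3\le K .
$$

Hence $f_{u,s}$ is admissible.

In the disc $\rho<1+9h/8$ we have $\chi_3=1$. By (4), the perturbation vanishes in this disc outside the closed set

$$
E=\{\rho\ge s-\epsilon,\ |\theta-u|\le w\}.
$$

The agents stay in this disc up to $\tau=s+\epsilon$. Lemma IV.5 therefore applies unless some agent of the reference run meets $E$ by that moment.

*The probability of meeting $E$.* Choose $u$ and $s$ independently and uniformly, and fix one agent of the reference run. Its lag $\lambda=\tau-\rho$ is nonnegative and nondecreasing. Thus

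$$
I=\{\tau\in[1-\epsilon,\,1+h+\epsilon]:\ \lambda(\tau)\le2\epsilon\}
$$

is an interval, possibly empty, of length at most $2h$. It does not depend on $(u,s)$. On $I$ we have $\rho\ge1-3\epsilon\ge1/2$, and the speed limit gives, almost everywhere,

$$
\rho^2\dot\theta^2\le1-\dot\rho^2\le2(1-\dot\rho)=2\dot\lambda .
$$

Hence $\int_I\dot\theta^2\,d\tau\le16\epsilon$. By the Cauchy–Schwarz inequality,

$$
\int_I|\dot\theta|\,d\tau\le6\sqrt{h\epsilon}.\tag{5}
$$

If the agent is in $E$ at a time $\tau\le s+\epsilon$, then $s-\epsilon\le\rho\le\tau\le s+\epsilon$. So $\tau$ belongs to the interval $I_s=I\cap[s-\epsilon,s+\epsilon]$. For fixed $s$, the angles $u$ for which this happens have total measure at most $2w+\int_{I_s}|\dot\theta|\,d\tau$.

Each $\tau\in I$ belongs to $I_s$ with probability at most $2\epsilon/h$. Using (5) and summing over the agents, we bound the probability that some agent meets $E$ in time by

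$$
N\Big(\frac w\pi+\frac1{2\pi}\cdot\frac{2\epsilon}{h}\cdot6\sqrt{h\epsilon}\Big)\le1-\frac\delta4+\frac{2N\epsilon}{\mu}\le1-\frac\delta5 .
$$

The mean of $T/D$ is thus at least $1+\delta\epsilon/20$, which is the stated bound. Randomized laws are handled as in Lemma IV.6. $\square$

Together these lemmas give the main result.

**Theorem IV.8.** *Let $N\ge1$, $K\ge2$ and $4\le\Lambda\le\infty$. Under Assumption II.1, the optimal ratio of Problem 1 satisfies the following, both for gradient-free laws and for randomized local laws.*

*(a) In all cases, $R\le470$ and*
$$R\le1+C\,\frac{\min\{K,N\}^{1/3}}{N}.$$

*(b) For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, such that $N\le(1-\delta)\pi\Lambda$ implies*
$$R\ge1+c_\delta\,\frac{\min\{K,N\}^{1/3}}{N}.$$

*(c) If $N\ge\pi(\Lambda+1)$, then*
$$1+c\,\frac{\Lambda}{N^2}\le R\le1+25\,\frac{\Lambda}{N^2}.$$

*Proof:* Lemma IV.2 gives $R\le470$, which also proves the second bound in (a) for $N\le5$. Lemma IV.3 proves that bound for $N\ge6$.

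Part (b) is Lemma IV.7 when $\mu^3\ge1300/\delta$. Otherwise $\mu$ is bounded in terms of $\delta$. In that case Lemma IV.6 suffices, since $N\le\pi\Lambda$ gives $R-1\ge c/(\pi N)$.

Part (c) follows from Lemmas IV.4 and IV.6. $\square$

The constant $\pi$ in the threshold is sharp. Suppose that $\Lambda$ is large and $K\ge\Lambda$. With about $0.99\pi\Lambda$ agents the optimal excess $R-1$ has order $\Lambda^{-2/3}$, and with $\lceil\pi(\Lambda+1)\rceil$ agents it has order $\Lambda^{-1}$. About one percent more agents thus reduce it by an unbounded factor.

Without a curvature bound, the theorem shows that a small excess $e$ requires, and is achieved by, a team of size $\Theta(\min\{e^{-3/2},K^{1/3}/e\})$.

## V. Results for Descent Laws

The laws of Section III allow the level error to grow. The analysis in [5] instead aims to make $\frac12(z-z_d)^2$ decrease at the formation center. The next example shows the cost of that requirement. It concerns paths, so it applies to an agent or to a formation center, even if the field is known in advance.

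**Lemma V.1.** *For every $B\ge1$ there is an admissible field, with $\Gamma$ a circle, in which every path from $\mathbf r_0$ to $\Gamma$ inside $\{f\le BH\}$ has length at least $KD/(9000B)$.*

*Proof:* Put $L=K/(3000B)$. If $L<3$, the claimed length is less than $D$, and $f_*$ serves. Assume $L\ge3$ and take $\mathbf r_0=(0,0)$. With $b(x)=\chi(Lx)$, define

$$
\Phi(x,y)=\Big(x-\frac3L-b,\ \ y-20\,b(1-b)\Big),\qquad F=\|\Phi\|-\frac1L .
$$

The Jacobian of $\Phi$ is

$$
\begin{pmatrix}1&0\\ q&1\end{pmatrix}\begin{pmatrix}1-b'&0\\0&1\end{pmatrix},\qquad q=-\frac{20\,b'(1-2b)}{1-b'}.
$$

Here $|q|\le20$ and $1\le1-b'\le3L$. Hence $1/21\le\|\nabla F\|\le63L$ wherever $\Phi\ne0$.

For $x\le1/L$, the first component of $\Phi$ is at most $-2/L$. For $x\ge1/L$, the map $\Phi$ is a translation. Thus $\{F=0\}$ is the circle of radius $1/L$ about $(3/L,0)$, for which $D=2/L$ and $|\kappa|D=2$.

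Choose a smooth nondecreasing function $G$ that is constant near $-1/L$ and satisfies $G(v)=21v$ on $[-1/(2L),2]$. We can also arrange that $G'\le42B$ everywhere, $G'\ge21$ on $[0,\infty)$, and $G(3)\ge42B$. Then $f=G\circ F$ is smooth, with $\|\nabla f\|\le2646BL\le K$ everywhere and $\|\nabla f\|\ge1$ on $\{f\ge0\}$. It is therefore admissible, and $H=21(1+2/L)<42$.

Pick $x_*\in(0,1/L)$ with $b(x_*)=1/2$. Every path from $\mathbf r_0$ to $\Gamma$ crosses the line $x=x_*$. On the part of this line with $|y|\le1$, we have $F\ge4-1/L>3$, and so $f\ge42B>BH$. The path must therefore cross at $|y|>1$, and its length exceeds $1=KD/(6000B)$. $\square$

With $B=1$, every law whose level error never increases needs time of order $KD$ in the worst case, against $470D$ for the grid law. The dependence on $B$ is also of the right order.

**Theorem V.2.** *Let $B\ge2$, and restrict Problem 1 to laws under which every agent keeps $f\le BH$ up to time $T$. For all $N\ge1$, $K\ge2$ and $\Lambda\ge4$, the optimal ratio lies between $c(1+K/B)$ and $C(1+K/B)$.*

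*Proof:* The lower bound follows from Lemma V.1 and $T\ge D$.

For the upper bound, one agent follows the grid law until time $t_1=(B-1)H/K$. Within distance $t_1$ of $\mathbf r_0$ we have $f\le BH$. If the agent reaches $\Gamma$ by then, $T\le470D$. Otherwise $t_1\le470D$, and it returns straight to $\mathbf r_0$.

It then repeats the following move. From its position $\mathbf x$, it goes around the circle of radius $f(\mathbf x)/K$ about $\mathbf x$, and moves to a minimizer of $f$ on that circle. The move takes at most ten times the radius, and the readings stay at most $2f(\mathbf x)\le BH$.

By (1), the descent path from $\mathbf x$ meets the circle. Each move therefore lowers $f$ by at least the radius $f(\mathbf x)/K$. The radii sum to at most $H$ and the values tend to zero, so the agent reaches $\Gamma$ with

$$
T\le2t_1+10H\le940D+\frac{4700K}{B-1}\,D .\qquad\square
$$

## VI. Conclusion

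For static fields and exact measurements, we have found the order of the least excess time that $N$ agents need to touch a closed level curve. It follows a cube-root law below the threshold $N\approx\pi\Lambda$ and an inverse-square law above it. Neither gradient measurements nor randomization change these orders, whereas requiring the level error to decrease costs a factor of order $K$.

The constants have not been optimized. Inside the range $(1-\delta)\pi\Lambda<N<\pi(\Lambda+1)$, our bounds do not give the shape of the transition. Noisy measurements, memoryless laws, and the motion along the curve after first contact are not covered.
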